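# Stationary Mode Schedules and a Counterexample to the Sard Conjecture in a Carnot Group of Step Three

Claude

*Autonomous unpublished manuscript*

*Abstract—* **For an analytic switched-mode system and a fixed sequence of modes, the Kuhn-Tucker points of the switching-time problem have finitely many costs. This paper shows that Sard's property is lost when the number of switchings is unrestricted. We give a problem with affine modes and a quadratic cost in which the finite schedules satisfying the first-order mode-insertion condition have costs dense in an interval. Their limits, which switch infinitely often, fill that interval. We then use the same mechanism to disprove the Sard conjecture for Carnot groups, and hence for real-analytic distributions. In an explicit Carnot group of step 3, rank 18 and dimension 49, the endpoints of the singular Lipschitz curves issuing from the identity contain an open set. Step 3 is the least possible. No claim is made about length-minimizing curves.**

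Keywords. Switched Systems, Mode Insertion, Singular Curves, Sard Conjecture, Carnot Groups

## I. INTRODUCTION

Let a switched-mode system and its cost be given by

$$\dot x\in\{f_m(x)\}_{m\in A},\qquad x(0)=x_0,\qquad J=\int_0^T L(x)\,dt, \tag{1}$$

where $A$ is finite. Ref. [1] minimizes $J$ by alternately optimizing the switching times and inserting a new mode, using the derivative formulas of [2]. Its iterates live in Euclidean spaces of growing dimension, and it stops when neither operation offers a first-order decrease.

For analytic data, each of these spaces carries finitely many Kuhn-Tucker values. This is the analytic form of Sard's theorem. Its quantitative version, the Łojasiewicz inequality, underlies much of the convergence theory of descent methods. We ask whether such a property survives the passage to infinitely many switchings.

For driftless systems this is a well-known question. Let $X_1,\dots,X_r$ be bracket-generating vector fields, and consider

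$$\dot x=\sum_{k=1}^r u_kX_k(x),\qquad x(0)=x_0,\qquad u\in L^2([0,1],\mathbb R^r). \tag{2}$$

A trajectory is *singular* if its control is a critical point of the endpoint map $u\mapsto x(1)$. The endpoints of the singular trajectories form the *abnormal set*. The Sard conjecture asserts that this set has measure zero [3, §10.2], [4].

Ref. [5] proved a strong form of the conjecture for analytic structures in dimension three. Among Carnot groups, which are the nilpotent models of (2), it holds in step two [6], [7] and in several further classes, including rank three and step three [7], [8]. Ref. [9] obtained Sard properties on subspaces of sufficiently regular controls.

The conjecture fails for $C^\infty$ distributions. The work closest to ours is [10], which gives an equiregular counterexample whose singular curves make infinitely many accumulating choices between branches. Its authors point out that their mechanism needs a non-analytic coefficient. We know of no earlier real-analytic counterexample.

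Our main result, Theorem 4.1, gives a Carnot group of step three whose abnormal set has nonempty interior. Like [10], and like Kupka's example on Hilbert space [11], we turn infinitely many discrete choices into a continuum of critical values. Here the choices come from the Kuhn-Tucker conditions of a switching-time problem. At certain points these conditions allow several different cycles of three modes, and each cycle acts as a shear. No fixed product of shears can contract an open set to a point. A product chosen by feedback, however, can drive each point of that set to the origin, as was observed for matrices of determinant one in [12]. Squared slack variables, a device that goes back to [13], then convert the resulting schedules into singular curves.Section II collects definitions and two standard facts. Section III exhibits the mechanism in the setting of [1]. Section IV proves the main theorem, and Section V concludes.

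## II. Background

A *schedule* for (1) is a piecewise constant function $m(t)\in A$. It is *finite* if it has finitely many switchings. We also allow switching times that accumulate at one instant. The costate $\psi$ solves

$$\dot\psi=-\Big(\frac{\partial f_{m(t)}}{\partial x}\Big)^T\psi-\Big(\frac{\partial L}{\partial x}\Big)^T,\qquad \psi(T)=0 .$$

By [1], [2], the derivative of $J$ with respect to the insertion of mode $m'$ at time $t$ is

$$\psi(t)^T\big(f_{m'}(x(t))-f_{m(t)}(x(t))\big). \tag{3}$$

The derivatives with respect to the switching times have the same form. Let $\Theta$ be the infimum of (3) over $t$ and $m'$.

*Definition 2.1:* A schedule is *stationary* if (3) vanishes for all $t$ and $m'$.

A finite stationary schedule is a Kuhn-Tucker point with $\Theta=0$, so it passes the stopping test of [1]. This is a first-order property only.

We next describe the groups to be used. A *Carnot group* of step $s$ is a connected, simply connected Lie group whose Lie algebra is $\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$, with $[\mathfrak g_1,\mathfrak g_i]=\mathfrak g_{i+1}$, $\mathfrak g_s\ne0$ and $\mathfrak g_{s+1}=0$. Its rank is $\dim\mathfrak g_1$. Its abnormal set is that of (2), where $x_0$ is the identity and the $X_k$ form a left-invariant basis of $\mathfrak g_1$.

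Given polynomial one-forms $\theta_1,\dots,\theta_d$ on $\mathbb R^r$, define on $\mathbb R^r\times\mathbb R^d$

$$X_k=\partial_k+\sum_{i=1}^d\theta_i(\partial_k)\,\partial_{z_i},\qquad k=1,\dots,r. \tag{4}$$

The trajectories of (2) from the origin are the lifts of curves $\gamma$ in $\mathbb R^r$ with $\gamma(0)=0$. The lift of $\gamma$ ends at $\big(\gamma(1),(\int_\gamma\theta_i)_i\big)$. We say that a one-form has *weight* $w$ if its coefficients are homogeneous of degree $w-1$.

*Lemma 2.1:* Suppose that the following hold.

1) Each $\theta_i$ has weight 2 or 3, and weight 3 occurs.
2) The two-forms $d\theta_i$ are linearly independent over $\mathbb R$.
3) For each $\theta_i$ of weight 3, the first partial derivatives of $d\theta_i$ are linear combinations of the $d\theta_{i'}$ with $\theta_{i'}$ of weight 2.

Then $\mathbb R^{r+d}$ is a Carnot group of step 3 with identity $0$, and (4) is a left-invariant basis of $\mathfrak g_1$.

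*Proof:* Let $\mathfrak g_1$ be the span of the $X_k$. Then $\mathfrak g_2=[\mathfrak g_1,\mathfrak g_1]$ consists of the fields $W_B=\sum_i d\theta_i(B)\partial_{z_i}$, where $B$ is a constant bivector. By 2), the vectors $W_B(0)$ span the $z$-directions of weight 2. By 3), $W_B(0)=0$ implies $W_B=0$.

The brackets $[X_k,W_B]$ are constant fields. By 2), they span the $z$-directions of weight 3, and all further brackets vanish. The $X_k$ therefore generate a stratified algebra of dimension $r+d$, which consists of complete fields and spans every tangent space. The corresponding simply connected group acts transitively and locally freely on $\mathbb R^{r+d}$. Its orbit map through $0$ is a covering, and hence a diffeomorphism. ■

*Lemma 2.2:* Let $\omega$ differ by an exact form from $\sum_i\lambda_i\theta_i$, where $\lambda\ne0$. Let $\gamma$ be Lipschitz, with $\gamma(0)=0$ and

$$d\omega(\,\cdot\,,\dot\gamma(t))=0\quad\text{for a.e. }t. \tag{5}$$

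Then the lift of $\gamma$ is singular.

*Proof:* We may assume that $\omega=\sum_i\lambda_i\theta_i$. Along a variation $v$ with $v(0)=0$ and $\dot v\in L^2$, the derivative of $\int_\gamma\omega$ is

$$\omega_{\gamma(1)}(v(1))+\int_0^1d\omega(v,\dot\gamma)\,dt .$$

By (5), the nonzero covector $(-\omega_{\gamma(1)},\lambda)$ annihilates the range of the differential of the endpoint map. ■

## III. Stationary Schedules with Prescribed Cost

This section presents the mechanism in its simplest form. Section IV does not depend on it.

Take the state $(a,q,\nu)\in\mathbb R\times\mathbb R\times\mathbb R^4$, the initial state $(0,1,0)$, and the nine modes

$$\dot a=\nu_1^3+\nu_3^3+\nu_4^3,\qquad \dot q=\nu_3^3,\qquad \dot\nu=u\in\{0,\pm e_1,\dots,\pm e_4\}. \tag{6}$$

The running cost is

$$L=\nu_2^3\,a+2\nu_3^3\,a+\nu_4^3\,(2a+q).$$

With the costate written as $(b,p,\pi)$, the Hamiltonian is $\sum_j\nu_j^3F_j+\pi^Tu$, where

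$$F_1=b,\qquad F_2=a,\qquad F_3=b+2a+p,\qquad F_4=b+2a+q .$$

Thus $\dot\pi_j=-3\nu_j^2F_j$, and a schedule is stationary if $\pi\equiv0$.

A *pulse* $(j,\tau)$ starts from $\nu=0$. It applies $u=\operatorname{sgn}(\tau)e_j$ for a time $(2|\tau|)^{1/4}$, and then the opposite mode for the same time. Hence $\int\nu_j^3dt=\tau$. For $j=1,2,3,4$ respectively, the pulse changes $(a,q,b,p)$ by $\tau$ times

$$(1,0,0,0),\qquad(0,0,-1,0),\qquad(1,1,-2,0),\qquad(1,0,-2,-1).$$

The function $F_j$ is constant during the pulse. We call the pulse *admissible* if this constant is zero, in which case $\pi$ stays constant too.

Starting from $a=b=0$, each of the cycles

$$U:\ (1,-p/2),\ (3,p/2),\ (2,-p),\qquad\quad V:\ (1,-q/2),\ (4,q/2),\ (2,-q)$$

consists of admissible pulses and returns to $a=b=0$. Their effects are the shears

$$U(q,p)=(q+p/2,\ p),\qquad V(q,p)=(q,\ p-q/2).$$

Reversing the order and the signs of the pulses realizes $U^{-1}$ and $V^{-1}$. Applying $U^2,V^{-2},U^{-1},V^4$ in this order gives

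$$(q,p)\to(q+p,\,p)\to(q+p,\,q+2p)\to(q/2,\,q+2p)\to(q/2,\,2p). \tag{7}$$

*Algorithm 3.1.*

Given: $\rho\in[0,1)$. Start from the costate $(b,p,\pi)=(0,\rho,0)$.

Step 1. If $p=0$, stop.

Step 2. Append the pulses that realize (7).

Step 3. With $d=\lfloor p/q\rfloor$, append the pulses that realize $V^{2d}$. Go to Step 1.

*Theorem 3.1:* For all sufficiently large $T$, every $c\in[0,1/2)$ is the cost of a stationary schedule of (6). If $c$ is a dyadic rational, the schedule can be chosen finite.

*Proof:* Run Algorithm 3.1 with $\rho=2c$. After $k$ rounds $q=2^{-k}$, and $p/q$ is the fractional part of $4^k\rho$. The algorithm therefore stops exactly when $\rho$ is dyadic.

Round $k$ has a bounded number of pulses, each with $|\tau|=O(2^{-k})$, so it lasts a time $O(2^{-k/4})$. The total duration is thus bounded uniformly in $\rho$. Let $T$ exceed this bound, and use $u=0$ for the remaining time.

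All pulses are admissible, so $\pi\equiv0$. Moreover, $(b,p)$ reaches zero or converges to zero as the pulses end, and it remains zero afterwards. The constructed function is therefore the costate, and the schedule is stationary.

Since $L$ is linear in $(a,q)$,

$$\frac{d}{dt}(ab+qp)=\sum_j\nu_j^3F_j-2L=-2L .$$

Integration over $[0,T]$ gives $J=\rho/2=c$. ■

If $\nu_j^2$ and $\nu_j^3$ are adjoined as states, the same problem has affine modes and a quadratic cost on $\mathbb R^{14}$. It then satisfies Assumption 2.1 of [1].

For non-dyadic $\rho$, the schedule of $\rho'$ converges in measure to that of $\rho$ as $\rho'\to\rho$. These schedules have different costs, while $\Theta=0$ for all of them. Hence no Łojasiewicz inequality $|J-\rho/2|^\vartheta\le C|\Theta|$ with $\vartheta>0$ holds near the schedule of $\rho$.

## IV. Singular Curves Filling an Open Set

We first define the group. On $\mathbb R^{18}$ take the coordinates $x_j,y_{j+},y_{j-}$, $j=1,\dots,6$, and put

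$$a=x_1+x_2+x_3+x_4+x_5,\qquad b=x_1+x_2+x_3+x_4+x_6 .$$

Let $(k_j,l_j)$, $j=1,\dots,6$, enumerate the pairs $1\le k<l\le4$, and put

$$\sigma_j=x_{k_j}dx_{l_j},\qquad \beta_{j+}=x_{k_j}^2dx_{l_j},\qquad \beta_{j-}=x_{l_j}^2dx_{k_j}.$$

Let $G$ be defined through (4) by the 31 forms

$$a\,db,\qquad \sigma_j,\qquad y_{j\pm}\,dx_j,\qquad y_{j\pm}^2\,dx_j+\beta_{j\pm}. \tag{8}$$

Their differentials are independent. Those of the last family have partial derivatives that are multiples of $dy_{j\pm}\wedge dx_j$ or of $d\sigma_j$. By Lemma 2.1, $G$ is a Carnot group whose layers have dimensions 18, 19 and 12.

The forms $\sigma_j$ and $\beta_{j\pm}$ involve only $\xi=(x_1,\dots,x_4)$. By the same lemma they define a Carnot group $N=\mathbb R^{22}$, with points $n=(\xi,s,w)$, where $s_j=\int\sigma_j$ and $w_{j\pm}=\int\beta_{j\pm}$. Denote its fields (4) by $Y_1,\dots,Y_4$, and its dilations by $\delta_\rho(\xi,s,w)=(\rho\xi,\rho^2s,\rho^3w)$. The index $c$ will always range over $1,\dots,4$. Let

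$$n^*=\big((1,1,1,1),0,0\big),$$

and let $K\subset N$ be the closed Euclidean ball of radius $1/2$ about $n^*$.

We will reach every point of $K$ by cycles of three modes, and lift these paths to singular curves of $G$. We will then choose the multipliers so that the remaining coordinates of the endpoint can be prescribed as well.

For $\mu\in\mathbb R^{12}$, define

$$\alpha_\mu=x_1dx_2+x_3dx_4+\sum_{j,\pm}\mu_{j\pm}\beta_{j\pm}.$$

*Lemma 4.1:* There are polynomials $\ell_c(n,\mu)$ and $R(n,\mu)$, affine in $\mu$, with the following property. Along the lift $n(t)$ of any Lipschitz curve $\xi(t)$ with $\xi(0)=0$,

$$\ell_c(n(t),\mu)=\int_0^t d\alpha_\mu(e_c,\dot\xi),\qquad R(n(t),\mu)=\int_0^t\sum_c\ell_c\,\dot x_c . \tag{9}$$

Furthermore,

$$Y_c\,\ell_c=0,\qquad \ell_c(\delta_\rho n,\mu)=\rho\,\ell_c(n,\rho\mu), \tag{10}$$

$$(\ell_1,\dots,\ell_4)(n,0)=(x_2,-x_1,x_4,-x_3),\qquad R(n^*,0)=2 . \tag{11}$$

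*Proof:* The one-form $d\alpha_\mu(e_c,\cdot)$ has affine coefficients. It is therefore the differential of a polynomial plus a linear combination of the $\sigma_j$, and this defines $\ell_c$.

Integration by parts turns the second integral in (9) into

$$\sum_c\ell_cx_c-\int_0^t d\alpha_\mu(\xi,\dot\xi).$$

For a form $\theta$ of weight $k$, Cartan's formula for the radial field gives $d\theta(\xi,\cdot)=k\theta-d(\theta(\xi))$. Applying this to each term of $\alpha_\mu$ shows that the last integral is a polynomial in $n(t)$. This defines $R$.

For $\mu=0$ we obtain the stated $\ell_c$, and $R=x_1x_2+x_3x_4-2\int\alpha_0$. This proves (11). Every point of $N$ is the endpoint of a lift, so (10) follows from (9), by $d\alpha_\mu(e_c,e_c)=0$ and by scaling the curve. ■

Let $\Phi^t_{c,\mu}$ be the flow of the field $\ell_c(\cdot,\mu)Y_c$. By (10), it moves $n$ along $Y_c$ until $x_c$ has changed by $t\,\ell_c(n,\mu)$. In particular, it is polynomial in $(t,n,\mu)$, and

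$$\Phi^t_{c,\mu}\circ\delta_\rho=\delta_\rho\circ\Phi^t_{c,\rho\mu}. \tag{12}$$

The eight maps $\Phi^{\pm\varepsilon}_{c,\mu}$ will play the role of the shears of Section III.

*Lemma 4.2:* There is $\varepsilon_0\in(0,1)$ such that, whenever $0<\varepsilon<\varepsilon_0$ and $|\mu|<\varepsilon_0$, every point of $K$ is driven to $0$ by an infinite sequence of the maps $\Phi^{\pm\varepsilon}_{c,\mu}$. The sequence splits into stages $k=0,1,\dots$. Stage $k$ has at most $C$ maps and visits only points of norm at most $C2^{-k}$, where $C$ is independent of $k$.

*Proof:* Let $O\subset N$ be the connected open set where $x_1,\dots,x_4>0$. It contains $K$ and $\delta_{1/2}n^*$. By (11), no $\ell_c(\cdot,0)$ vanishes on $O$, so the fields $\ell_c(\cdot,0)Y_c$ are bracket generating there. By the Chow-Rashevskii theorem [14], each $n\in K$ is mapped to $\delta_{1/2}n^*$ by a finite composition of flows $\Phi^{t_i}_{c_i,0}$.

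The point $\delta_{1/2}n^*$ is interior to $\delta_{1/2}K$. Hence there is $r_n>0$ such that this composition still ends in $\delta_{1/2}K$ when the initial point, the parameter $\mu$ and each $t_i$ are changed by less than $r_n$. Cover $K$ by finitely many of the open balls with center $n$ and radius $r_n$. Take $\varepsilon_0<1$ smaller than all of their radii.

Now round each $t_i$ to an integer multiple of $\varepsilon$. It follows that, for $|\mu|<\varepsilon_0$, every point of $K$ is sent into $\delta_{1/2}K$ by a composition of the maps $\Phi^{\pm\varepsilon}_{c,\mu}$. The number of maps and the intermediate points are bounded uniformly in $\mu$ and in the initial point.

Apply this statement with $2^{-k}\mu$ in place of $\mu$, and use (12) with $\rho=2^{-k}$. This gives stage $k$, which leads from $\delta_{2^{-k}}K$ into $\delta_{2^{-k-1}}K$ and satisfies the stated bounds. ■

Fix $\varepsilon$ and $\mu$ as in Lemma 4.2, and fix targets $\bar n=(\bar\xi,\bar s,\bar w)\in K$ and $\bar a,\bar b\in\mathbb R$. On $\mathbb R^6$ put

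$$\alpha=a\,db+\varepsilon\alpha_\mu .$$

Along a Lipschitz path $x(t)$ from the origin, with $n(t)$ the lift of its first four coordinates, define

$$F_c=b+\bar a-a+\varepsilon\ell_c(n,\mu),\qquad F_5=b,\qquad F_6=\bar a-a . \tag{13}$$

Since $d\alpha=da\wedge db+\varepsilon\,d\alpha_\mu$, Eq. (9) gives

$$\dot F_j=d\alpha(e_j,\dot x),\qquad j=1,\dots,6. \tag{14}$$

The next lemma constructs a path that moves $x_j$ only while $F_j=0$. This is the admissibility condition of Section III.

*Lemma 4.3:* There is a path of finite length from the origin of $\mathbb R^6$, made of countably many segments parallel to the axes, with the following properties.

1) $F_j=0$ on every segment parallel to $e_j$.
2) All the $F_j$ vanish at the end of the first segment.
3) The segments other than the first and the last split into stages $k=0,1,\dots$. Stage $k$ has at most $C'$ segments. Their lengths, and the values of all $|F_j|$ on them, are at most $C'2^{-k}$.
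4) At the end of the path $n=\bar n$, $a=\bar a$, $b=\bar b$, and

$$\int a\,db=\bar a\bar b+\frac\varepsilon2R(\bar n,\mu).$$

*Proof:* Suppose that $(a,b)=(\bar a,0)$, and let $\tau=\varepsilon\ell_c(n,\mu)$. Consider the following cycle.

- Change $x_6$ by $-\tau$. Here $F_6=0$, and we arrive at $(a,b)=(\bar a,-\tau)$.
- Change $x_c$ by $\tau$. Both $b-a$ and $\ell_c$ stay constant, so $F_c=0$. We arrive at $(\bar a+\tau,0)$.
- Change $x_5$ by $-\tau$. Here $F_5=0$, and we return to $(\bar a,0)$.

The cycle applies $\Phi^\varepsilon_{c,\mu}$ to $n$. Traversing such a cycle backwards applies $\Phi^{-\varepsilon}_{c,\mu}$. In either direction,

$$\oint a\,db=\pm\frac{\tau^2}2=\frac\varepsilon2\int\ell_c\,dx_c . \tag{15}$$

The path has three parts. First change $x_5$ from $0$ to $\bar a$, during which $F_5=0$. At the end of this segment $n=0$ and $(a,b)=(\bar a,0)$, which gives 2).

Next, realize by cycles the sequence that Lemma 4.2 provides for $\bar n$, and traverse the result backwards. This part has finite length. It starts from $x=(0,0,0,0,\bar a,0)$, because the points of the sequence converge to $0\in N$. For the same reason, its lift to $N$ from $0$ passes through the points of the sequence and ends at $\bar n$.

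Finally change $x_6$ by $\bar b$, during which $F_6=0$.

Property 3) follows from Lemma 4.2 and $\ell_c(0,\mu)=0$. By (15) and (9), the three parts contribute $0$, $\frac\varepsilon2R(\bar n,\mu)$ and $\bar a\bar b$ to $\int a\,db$. ■

By (13), the initial values $F_j^0$ and the final values $F_j^1$ along this path are

$$\begin{aligned}F_c^0&=\bar a,& F_5^0&=0,& F_6^0&=\bar a,\\ F_c^1&=\bar b+\varepsilon\ell_c(\bar n,\mu),\quad& F_5^1&=\bar b,\quad& F_6^1&=0 .\end{aligned} \tag{16}$$

We now pass to $G$. A *data point* is a tuple

$$D=(\bar n,\bar a,\bar b,Z,\eta^0,\eta^1)\in N\times\mathbb R^3\times\mathbb R^{12}\times\mathbb R^{12}=\mathbb R^{49}.$$

Let $\bar x\in\mathbb R^6$ be the point with $\xi=\bar\xi$, $a=\bar a$ and $b=\bar b$. Define $\Psi(D)\in G$ to have the coordinates $x=\bar x$ and $y=\eta^1-\eta^0$, and the following coordinates for the four families in (8):

$$Z,\qquad \bar s_j,\qquad -\eta^0_{j\pm}\,\bar x_j,\qquad (\eta^0_{j\pm})^2\,\bar x_j+\bar w_{j\pm}. \tag{17}$$

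If all $\bar x_j\ne0$, we can recover $\eta^0$ from $\Psi(D)$, and then $\eta^1$ and $\bar w$. On this open set of data points, $\Psi$ is therefore a diffeomorphism onto an open subset of $G$.

For $\eta_j=(\eta_{j+},\eta_{j-})\in\mathbb R^2$, put

$$Q_j(\eta_j)=\varepsilon\mu_{j+}\eta_{j+}^2+\varepsilon\mu_{j-}\eta_{j-}^2 .$$

*Proposition 4.1:* Let $D$ be a data point with $\bar n\in K$. Suppose that there are $\varepsilon\in(0,\varepsilon_0)$ and $\mu$, with $|\mu|<\varepsilon_0$ and $\mu_{j+}>0>\mu_{j-}$ for all $j$, such that

$$\frac\varepsilon2R(\bar n,\mu)=Z-\bar a\bar b,\qquad Q_j(\eta_j^0)=F_j^0,\qquad Q_j(\eta_j^1)=F_j^1\qquad(j=1,\dots,6). \tag{18}$$

Then $\Psi(D)$ is the endpoint of a singular Lipschitz curve from the identity of $G$.

*Proof:* Take the path $x(t)$ of Lemma 4.3. We construct paths $\eta_j(t)\in\mathbb R^2$ from $\eta_j^0$ to $\eta_j^1$ such that

$$Q_j(\eta_j(t))=F_j(t)\ \text{ for all } t,\qquad \eta_j=0\ \text{ on every segment parallel to } e_j. \tag{19}$$

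The form $Q_j$ is indefinite, so there are vectors $v_j^\pm$ with $Q_j(v_j^\pm)=\pm1$. Set

$$\eta_j=\sqrt{\max(F_j,0)}\;v_j^++\sqrt{\max(-F_j,0)}\;v_j^- .$$

This is continuous and satisfies (19). By Lemma 4.3, 2), it remains continuous if we use one choice of $v_j^\pm$ on the first segment and another choice afterwards.

If $F_j^0\ne0$, then by (18) we can make the first choice so that $\eta_j$ starts at $\eta_j^0$. If $F_j^0=0$, we prepend the straight segment from $\eta_j^0$ to $0$, keeping all other variables fixed. The form $Q_j$ vanishes on that segment, so (19) is preserved. We reach $\eta_j^1$ in the same way, using the second choice or an appended segment.

On each segment of $x(t)$, Eq. (14) shows that $F_j$ is a polynomial of degree at most two in the arc length. By Lemma 4.3, 3), $\eta_j$ therefore has length $O(2^{-k/2})$ during stage $k$. Hence the curve

$$\gamma=(x,y),\qquad y=\eta-\eta^0,$$

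starts at the origin of $\mathbb R^{18}$ and has finite length. Parametrize it on $[0,1]$ with constant speed.

Consider the one-form

$$\omega=a\,db+\varepsilon\alpha_\mu+\sum_jQ_j(y_j+\eta_j^0)\,dx_j .$$

Its terms of weight 3 are $\sum\varepsilon\mu_{j\pm}(y_{j\pm}^2dx_j+\beta_{j\pm})$. Its terms of weight 2 are combinations of the first three families in (8), with coefficient 1 on $a\,db$. Its remaining terms are exact. Thus $\omega$ has the form required in Lemma 2.2.

We have $d\omega=d\alpha+\sum_jdQ_j\wedge dx_j$. By (14) and (19), almost everywhere,

$$d\omega(\partial_{x_j},\dot\gamma)=\dot F_j-\frac d{dt}Q_j(\eta_j)=0,\qquad d\omega(\partial_{y_{j\pm}},\dot\gamma)=2\varepsilon\mu_{j\pm}\,\eta_{j\pm}\,\dot x_j=0 .$$

Hence the lift of $\gamma$ is singular.

It remains to identify its endpoint. By Lemma 4.3, 4), and (18),

$$\int_\gamma a\,db=Z,\qquad \int_\gamma\sigma_j=\bar s_j,\qquad \int_\gamma\beta_{j\pm}=\bar w_{j\pm}.$$

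By (19), $y_j=-\eta_j^0$ whenever $x_j$ moves. Therefore

$$\int_\gamma y_{j\pm}dx_j=-\eta_{j\pm}^0\bar x_j,\qquad \int_\gamma y_{j\pm}^2dx_j=(\eta_{j\pm}^0)^2\bar x_j .$$

Comparison with (17) shows that the endpoint is $\Psi(D)$. ■

The main result now reduces to solving the thirteen equations (18) on an open set of data points.

*Theorem 4.1:* In the Carnot group $G$ defined by (8), which has step 3, rank 18 and dimension 49, the endpoints of the singular Lipschitz curves from the identity contain a nonempty open set. In particular, the abnormal set of $G$ has positive measure.

*Proof:* For a parameter $h>0$, substitute

$$\eta^i=\zeta^i/h\quad(i=0,1),\qquad \mu=h^2\kappa/\varepsilon,\qquad \kappa\in\mathbb R^{12}.$$

Write $R(n,\mu)=R(n,0)+R'(n)\mu$ and $\ell_c(n,\mu)=\ell_c(n,0)+\ell_c'(n)\mu$. Then (18) becomes

$$\begin{aligned}\varepsilon R(\bar n,0)+h^2R'(\bar n)\kappa&=2(Z-\bar a\bar b),\\ \kappa_{j+}(\zeta^i_{j+})^2+\kappa_{j-}(\zeta^i_{j-})^2&=F_j^i\qquad(j=1,\dots,6,\ \ i=0,1).\end{aligned} \tag{20}$$

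Here $F_c^1=\bar b+\varepsilon\ell_c(\bar n,0)+h^2\ell_c'(\bar n)\kappa$, and the other $F_j^i$ are as in (16). This is a linear system of thirteen equations in the thirteen unknowns $(\varepsilon,\kappa)$. Its coefficients and right-hand sides depend continuously on $h\ge0$ and on $(\bar n,\bar a,\bar b,Z,\zeta^0,\zeta^1)$.

Fix $\varepsilon^*\in(0,\varepsilon_0)$, and consider (20) at

$$h=0,\qquad \bar n=n^*,\qquad \bar a=\bar b=1,\qquad Z=1+\varepsilon^* .$$

By (11), the first equation reads $2\varepsilon=2\varepsilon^*$. With $\varepsilon=\varepsilon^*$ we have

$$F^0=(1,1,1,1,0,1),\qquad F^1=(1+\varepsilon^*,\,1-\varepsilon^*,\,1+\varepsilon^*,\,1-\varepsilon^*,\,1,\,0).$$

Using these numerical values, choose

$$\zeta_j^0=(1,0),\quad \zeta_j^1=\Big(\sqrt{1+F_j^1},\,1\Big)\quad(j\ne5),\qquad\quad \zeta_5^0=(1,1),\quad \zeta_5^1=(1,0).$$

For each $j$, the two equations for $(\kappa_{j+},\kappa_{j-})$ then have an invertible matrix and the solution $(1,-1)$. Thus (20) is block triangular and invertible at these parameters.

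By continuity, for a fixed small $h>0$ and all $(\bar n,\bar a,\bar b,Z,\zeta^0,\zeta^1)$ near the chosen values, (20) has a solution with

$$0<\varepsilon<\varepsilon_0,\qquad \kappa_{j+}>0>\kappa_{j-},\qquad h^2|\kappa|/\varepsilon<\varepsilon_0 .$$

At the chosen values $\bar n=n^*$ and $\bar x=(1,1,1,1,-3,-3)$. After shrinking the neighborhood we therefore also have $\bar n\in K$ and all $\bar x_j\ne0$.

We have obtained a nonempty open set of data points on which Proposition 4.1 applies and $\Psi$ is a diffeomorphism. Its image is the required open subset of $G$. ■

*Corollary 4.1:* Let $s\ge2$. The abnormal set has measure zero in every Carnot group of step $s$ if and only if $s=2$.

*Proof:* In every Carnot group of step two the abnormal set has measure zero [6], [7]. For $s\ge3$, let $G'$ be any Carnot group of step $s$. A trajectory in $G\times G'$ is singular whenever its first component is singular, and its second component can end anywhere. By Theorem 4.1, the abnormal set of $G\times G'$ has nonempty interior. ■

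## V. Conclusions

The first-order conditions of a switching-time problem can leave a discrete choice of which modes to use next. When infinitely many switchings are allowed, these choices act as a stabilizing feedback on the state and the costate together. For the mode-insertion criterion of [1], this yields an interval of stationary costs with affine modes and a quadratic cost. For driftless systems, it yields an open set of singular endpoints in a Carnot group of step three.

We have not tried to minimize the rank or the dimension. The argument does not decide the Sard conjecture for free Carnot groups, for analytic distributions of rank two, or for length-minimizing singular curves.
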